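# Confidence sets for persistent homology of the KDE filtration without the bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

The persistence diagram of a kernel density estimator (KDE) can be approximated on a Čech complex built on the data. Shin et al. [2017] give an asymptotic confidence set around this approximation. Its radius has two terms: a bootstrap quantile for the sampling error, and the local oscillation $\widehat c$ of the KDE for the discretization error. We prove a lower bound on the second term that makes the first one redundant. For any continuous, nonnegative, compactly supported kernel, with probability at least $1-\alpha$, the sup-norm sampling error is at most $A\widehat c/\alpha$. The constant $A$ does not depend on the kernel, distribution, sample size, bandwidth or dimension. Hence a multiple of $\widehat c$ alone is a finite-sample confidence radius. We determine the best multiplier as $\alpha\to0$. It has order $1/\alpha$ in the worst case over kernels, and equals $(1+o(1))\log(1/\alpha)$ for each fixed kernel that is maximal at the origin. We also show that restricting $\widehat c$ to the sample points can destroy coverage, and that the Rips version of the earlier bound fails for unequal radii.

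## 1 Introduction

The upper level sets $\{p\ge L\}$ of a density $p$ describe the shape of a distribution. Their components are clusters, and their higher homology records loops and voids. Persistent homology follows these features as $L$ decreases and collects their birth and death levels in a persistence diagram. Given a sample, a common target is the diagram of $p_h=\mathbb E\,\widehat p_h$, where $\widehat p_h$ is a KDE with bandwidth $h$.

Fasy et al. [2014] compute the diagram of $\widehat p_h$ on a grid and obtain confidence sets by bounding $\|\widehat p_h-p_h\|_\infty$. Building on Bobrowski et al. [2017], Shin et al. [2017] replace the grid by balls of radii $r_i\ge h$ around the data points. Their asymptotic confidence set for the Čech filtration has radius

$$\frac{\widehat z_\alpha}{\sqrt{nh^d}}+\widehat c_r. \tag{1}$$

The first term is a bootstrap quantile of $\|\widehat p_h-p_h\|_\infty$. The second is the largest change of $\widehat p_h$ from the center of a ball to a point of that ball. Both still require a grid, and removing this requirement is left there as future work.

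The existing bounds on the sampling error that we know use either the complexity of the kernel class or auxiliary randomization. Covering and VC-type conditions underlie the concentration bounds of Fasy et al. [2014] and Kim et al. [2019], and the bootstrap theory of Chernozhukov et al. [2014]. Rademacher bands [Lounici and Nickl, 2011] hold in finite samples but require the supremum of a randomized process. The closest result in spirit is that of Deheuvels [2011], who shows under regularity conditions that one bootstrap replicate suffices asymptotically.

This paper asks how much of (1) is needed. For continuous, nonnegative, compactly supported kernels, we show that no replicate is needed. The term $\widehat c_r$ already dominates the sampling error, up to a factor that depends only on the confidence level. This holds for every distribution, sample size and dimension. We then construct examples that give the exact order of the best factor over all such kernels, and its leading constant for each fixed kernel that is maximal at the origin.

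Estimating noise from differences of neighboring values is an old idea [Rice, 1984]. The difficulty here is that the increments of $p_h$ are arbitrary and may cancel those of the noise, while the error must be controlled at all points without an entropy bound. We reduce the supremum to four points, each chosen without looking at the data near it. At those points the problem resembles building a confidence interval from one observation [Abbott and Rosenblatt, 1962, Wall et al., 2001], where a factor of order $1/\alpha$ also appears.

### 1.1 Notation

We write $\mathcal B(x,r)$ for the closed Euclidean ball in $\mathbb R^d$, $\mathbf e$ for the first coordinate vector, and $x_1$ for the first coordinate of $x$. For a standard normal $Z$, let $\Psi(z)=\mathbb P(|Z|\le z)$. Homology has coefficients in $\mathbb Z_2$.

## 2 Background

We recall the facts that we need. See Chazal et al. [2016] for details.

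### 2.1 Persistent homology and stability

For a bounded $f:\mathbb R^d\to[0,\infty)$, let $\mathrm{PH}_*(f)$ be the persistent homology of $\{f\ge L\}_{L\in\mathbb R}$. We call $f$ *q-tame* if the maps in homology between distinct levels have finite rank. Continuous functions that vanish at infinity are q-tame, because a finite union of cubes fits between any two of their level sets at distinct positive levels. Let $d_B$ be the bottleneck distance, maximized over degrees.

**Theorem 1** (Stability Theorem; Chazal et al. [2016]). *If $f$ and $f'$ are q-tame, then $d_B(\mathrm{PH}_*(f),\mathrm{PH}_*(f'))\le\|f-f'\|_\infty$.*

Translating $f$ does not change $\mathrm{PH}_*(f)$. Also, exactly one class never dies, and it is born at level $\sup f$. Therefore

$$d_B(\mathrm{PH}_*(f),\mathrm{PH}_*(f'))\ge|\sup f-\sup f'|. \tag{2}$$

### 2.2 Čech and Rips complexes

Given points $X_i$ with radii $r_i$, a set of points spans a simplex of the *Čech complex* if their balls $\mathcal B(X_i,r_i)$ have a common point. It spans a simplex of the *Rips complex* if the balls meet pairwise. By the functorial Nerve Theorem [Bauer et al., 2023], an increasing family of finite unions of closed balls has the same persistent homology as its Čech complexes.

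## 3 Definitions and Statistical model

Let $X_1,\dots,X_n$ be i.i.d. from an arbitrary Borel probability measure $P$ on $\mathbb R^d$. We make one assumption throughout.

**Assumption 1.** *The kernel $K:\mathbb R^d\to[0,\infty)$ is continuous, is supported in $\mathcal B(0,1)$, and has integral one.*

We call $K$ *peaked* if $K(0)=\|K\|_\infty$. For $h>0$, define

$$\widehat p_h(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\qquad p_h=\mathbb E\,\widehat p_h,\qquad \kappa=\frac{\|K\|_\infty}{nh^d}.$$

Thus $\kappa$ is the height contributed by one observation. The target of inference is $\mathrm{PH}_*(p_h)$.

Let $r=(r_1,\dots,r_n)$ with $r_i\ge h$. At level $L>0$, take the Čech complex on $\{X_i:\widehat p_h(X_i)\ge L\}$. At levels $L\le0$, take a contractible complex containing these. Denote the resulting persistent homology by $\mathrm{PH}^{Cech}_*(\widehat p_h,r)$, and define $\mathrm{PH}^R_*(\widehat p_h,r)$ in the same way from Rips complexes. Put

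$$\widehat c_r=\max_i\sup_{\|x-X_i\|\le r_i}|\widehat p_h(x)-\widehat p_h(X_i)|.$$

A scalar subscript means that all radii equal that scalar, so $\widehat c_h\le\widehat c_r$. The next lemma is the deterministic step of Shin et al. [2017].

**Lemma 2.** $d_B\big(\mathrm{PH}^{Cech}_*(\widehat p_h,r),\mathrm{PH}_*(\widehat p_h)\big)\le\widehat c_r$.

Indeed, the Nerve Theorem gives $\mathrm{PH}^{Cech}_*(\widehat p_h,r)=\mathrm{PH}_*(f)$ for $f(x)=\max\{\widehat p_h(X_i):\|x-X_i\|\le r_i\}$, with $\max\emptyset=0$. Since $\widehat p_h$ vanishes outside the balls, $\|f-\widehat p_h\|_\infty\le\widehat c_r$. In particular, (2) applies to the Čech diagram, with top level $\max_i\widehat p_h(X_i)$.

**Definition 1.** *A multiplier $t\ge0$ is* admissible *for $(K,\alpha)$ if*

$$\mathbb P\Big(d_B\big(\mathrm{PH}^{Cech}_*(\widehat p_h,r),\mathrm{PH}_*(p_h)\big)\le t\,\widehat c_r\Big)\ge1-\alpha$$

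*for all $P$, $n$, $h$ and all radii $r_i\ge h$, which may depend on the data. Let $t(K,\alpha)$ be the infimum of the admissible multipliers.*

## 4 Confidence sets from the oscillation of the KDE

We first bound the sampling error by an increment of $\widehat p_h$, and then determine $t(K,\alpha)$. Proofs are in Appendix B.

Because diagrams are translation invariant, we may compare $p_h$ with a shifted copy of $\widehat p_h$. Define

$$T=\sup_x|\widehat p_h(x-4h\mathbf e)-p_h(x)|,\qquad \widehat\Delta=\sup_x|\widehat p_h(x-4h\mathbf e)-\widehat p_h(x)|,\qquad \widehat M=\|\widehat p_h\|_\infty.$$

The last two quantities are observable. Theorem 1, Lemma 2 and the triangle inequality give

$$\begin{aligned} d_B(\mathrm{PH}_*(\widehat p_h),\mathrm{PH}_*(p_h))&\le T,\\ d_B(\mathrm{PH}^{Cech}_*(\widehat p_h,r),\mathrm{PH}_*(p_h))&\le T+\widehat c_r,\\ \|\widehat p_h-p_h\|_\infty&\le T+\widehat\Delta. \end{aligned}\tag{3}$$

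So every observable bound on $T$ gives a confidence set. The increment $\widehat\Delta$ is controlled by $\widehat c_h$, with no dependence on the dimension.

**Lemma 3.** *For every sample, $\kappa\le\widehat\Delta\le\min\{128\,\widehat c_h,\ 4\,\widehat c_{2h}\}$. If $K$ is peaked, then also $\widehat c_h\ge\kappa$.*

Our first result replaces the bootstrap quantile by a formula.

**Theorem 4.** *Suppose Assumption 1 holds. For all $d,P,n,h$ and $v\ge2$,*

$$\mathbb P\Big(T\le\widehat\Delta+\sqrt{2v\kappa\widehat M}+v\kappa\Big)\ge1-16\,v e^{-v}.$$

For instance, $v=8$ gives coverage above 95%. The last two terms have the form of an error bound at a single point. The whole cost of the supremum over $\mathbb R^d$ is paid by $\widehat\Delta$.

The next theorem removes the pointwise terms too. It is the lower bound on $\widehat c_h$ announced in the introduction.

**Theorem 5.** *Suppose Assumption 1 holds. For all $d,P,n,h$ and $t>0$,*

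$$\mathbb P(T>t\widehat\Delta)\le\frac{160}{t}.$$

*Consequently, for $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$\widehat c_h\ge\frac{\alpha}{21000}\,\|\widehat p_h-p_h\|_\infty. \tag{4}$$

Much more is true when the kernel is held fixed.

**Theorem 6.** *Fix $d$, a kernel $K$ satisfying Assumption 1, and $\epsilon\in(0,1)$.*

1. *For each $\alpha\in(0,1)$ there is $D=D(K,\epsilon,\alpha)$ such that, for all $P,n,h$,*
$$\mathbb P\big(T\le(1+\epsilon)\widehat\Delta+D\kappa\big)\ge1-\alpha.$$
2. *If $K$ is peaked, there is $t_0=t_0(K,\epsilon)$ such that, for all $P,n,h$ and $t\ge t_0$,*
$$\mathbb P(T>t\,\widehat c_h)\le e^{-(1-\epsilon)t}.$$

The examples of Section 5 show that these bounds are sharp for the diagrams themselves.

**Theorem 7.** *In every dimension $d\ge1$, the following hold for kernels satisfying Assumption 1.*

1. *For $0<\alpha\le1/12$,*
$$\frac1{4\alpha}-2\le\sup_K t(K,\alpha)\le\frac{21000}{\alpha}.$$
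*The lower bound remains true if the supremum is restricted to peaked kernels.*
2. *For each fixed peaked $K$, as $\alpha\to0$,*
$$\log\frac1\alpha-1\le t(K,\alpha)\le(1+o(1))\log\frac1\alpha.$$
3. *For each $K$ and $\alpha$, the coefficient $1+\epsilon$ in Theorem 6(1) cannot be replaced by a number less than one, even if $T$ is replaced by $d_B(\mathrm{PH}_*(\widehat p_h),\mathrm{PH}_*(p_h))$.*

**Remark 8.** *The events in Theorems 4–6 do not involve $r$, so the radii may be tuned after inspecting the diagrams. The bandwidth must be chosen independently of the sample.*

## 5 Examples

We take $h=1$ in this section. Each distribution below has a bounded, tame density with bounded support, so it belongs to the model of Shin et al. [2017]. The first three examples give the lower bounds in Theorem 7.

**Example 1** (A missed cluster). Let $K$ be peaked, $r_i=1$ and $\lambda>t+1$. Spread mass $\lambda/n$ uniformly on a small cube around the origin, and the remaining mass on a large disjoint cube. If the first cube is small enough, then $p_h(0)>(t+1)\kappa$.

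Consider the event that no observation falls in the small cube and all pairwise distances exceed 2. As the large cube grows, its probability tends to $(1-\lambda/n)^n$. On this event $\widehat c_r=\max_i\widehat p_h(X_i)=\kappa$, so by (2) the bottleneck error exceeds $t\widehat c_r$. Letting $n\to\infty$ and $\lambda\downarrow t+1$ shows that every admissible $t$ satisfies $e^{-(t+1)}\le\alpha$. This is the mechanism of the "rule of three" [Hanley and Lippman-Hand, 1983].

**Example 2** (A chance cluster). Let $P$ be uniform on a cube of volume $n$. Then $p_h\le\kappa/\|K\|_\infty$. There is a fixed side length such that any cube of that side containing $j$ observations forces $\widehat M\ge j\kappa/2$. The support contains order $n$ disjoint cubes of this size. Their counts are negatively associated and converge in law to a nondegenerate Poisson variable. Hence $\widehat M/\kappa\to\infty$ in probability.

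Since $\widehat\Delta\le\widehat M$, inequality (2) gives, for any fixed $\theta\in(0,1)$ and $D$,

$$d_B(\mathrm{PH}_*(\widehat p_h),\mathrm{PH}_*(p_h))\ge\widehat M-\kappa/\|K\|_\infty>\theta\widehat\Delta+D\kappa$$

with probability tending to one.

**Example 3** (A hidden peak). To force a multiplier of order $1/\alpha$, we need a nearly flat KDE whose noise comes almost entirely from one place. We use a kernel made of a narrow spike and a faint pattern of signs. The distribution has a cluster of about $m+\sqrt m$ points on a background that carries the reflected, opposite pattern.

Convolving the two patterns gives a narrow dip of depth $m$, as in pulse compression with low-autocorrelation sequences [Moon and Moser, 1968]. Thus $p_h$ has a peak of height about $\sqrt m\,\kappa$ above a plateau. When the cluster count falls one standard deviation below its mean, this peak disappears from $\widehat p_h$. Appendix B makes this precise.

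**Proposition 9.** *For all $d\ge1$ and $t\ge1$, there are a peaked kernel satisfying Assumption 1, a sample size $n$, and a finite mixture $P$ of uniform distributions on cubes such that, with $h=1$,*

$$\mathbb P\Big(\|p_h\|_\infty-\widehat M>t\max\{\widehat c_h,\widehat\Delta\}\Big)>\frac1{4(t+2)}.$$

The last two examples concern the geometric term in (1).

**Example 4** (Oscillation over sample points only). Shin et al. [2017, Section 6] propose replacing $\widehat c_r$ by $\widetilde c_r$, in which $x$ ranges only over sample points. They suggest assuming the $(a,b)$ condition, namely $P(\mathcal B(x,s))\ge\min\{1,as^b\}$ for $x$ in the support. At a fixed bandwidth, this condition is not enough.

Let $K$ be peaked and let $P$ be uniform on $\mathcal B(0,\delta)\cup\mathcal B((2-4\delta)\mathbf e,\delta)$. The condition holds with $b=d$. Every ball $\mathcal B(X_i,r_i)$ contains $(1-2\delta)\mathbf e$, so the Čech and Rips diagrams have no finite bars.

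As $\delta\to0$, we have $p_h=K(0)/2+o(1)$ on the support and $p_h=o(1)$ on the separating hyperplane $\{x_1=1-2\delta\}$. So $\mathrm{PH}_0(p_h)$ has a finite bar of length at least $K(0)/2-o(1)$, and the bottleneck error is at least $K(0)/4-o(1)$.

Now fix a small $\delta$ and let $n\to\infty$. The translates of $K$ are bounded and equicontinuous, so $\|\widehat p_h-p_h\|_\infty$ and the bootstrap term tend to zero in probability. Also, $\widetilde c_r$ is at most $2\|\widehat p_h-p_h\|_\infty$ plus the oscillation of $p_h$ on the support, which is small with $\delta$. Coverage therefore tends to zero, even if the full bootstrap term is kept.

**Example 5** (Rips complexes). Theorem 5 of Shin et al. [2017] also asserts that, whenever $r_i\ge h$,

$$d_B(\mathrm{PH}^R_*(\widehat p_h,r),\mathrm{PH}_*(p_h))\le\|\widehat p_h-p_h\|_\infty+\widehat c_{2r}. \tag{5}$$

We use Čech complexes because (5) can fail for unequal radii. Take $d=2$, any $K$ satisfying Assumption 1, and the density $p(x)=p_0(1-\|x\|/100)_+$. With probability tending to one, there is an observation within $0.01$ of each vertex of a fixed regular hexagon with center $0$ and circumradius $11.5$. Give six such points radius 10, and all other points radius 1.

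Since $11.5\sqrt3+0.02<20<23-0.02$, the six points span the boundary of an octahedron. No point of the plane is within distance 11 of three alternate vertices, so those vertices span a maximal simplex. A cycle that contains a maximal simplex is not a boundary. Hence, with probability tending to one, $\mathrm{PH}^R_2$ has a bar running from a level above $0.87p_0$ down to $0$.

The level sets of $p$ are convex and $\|p_h-p\|_\infty\le0.01p_0$. By Theorem 1, the left side of (5) is then at least $0.42p_0$. The right side is at most $0.2p_0+3\|\widehat p_h-p_h\|_\infty$, which tends to $0.2p_0$ in probability. For Rips guarantees under stronger sampling conditions, see Kim et al. [2020] and Oudot and Waas [2026].

## 6 Conclusions

Under Assumption 1, the bootstrap term in (1) can be removed by multiplying $\widehat c_r$ by a constant, and the resulting set is valid at every sample size. Theorem 7 determines how this constant must grow as $\alpha\to0$. In contrast, $\widehat c_r$ cannot in general be replaced by its sample-point version.

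Our numerical constants are not optimized, and we do not claim that these sets are narrower than bootstrap sets at practical sample sizes. The best constant in Theorem 7(1) remains open. Our proofs use compact support and do not cover the Gaussian kernel. Finally, computing $\widehat c_r$ still requires maximization over balls in $\mathbb R^d$.

## A Probability inequalities

Besides the usual Bernstein and bounded-differences inequalities, we use three published results. Let $I(s,\mu)=s\log(s/\mu)-s+\mu\ge0$, with $I(0,\mu)=\mu$.

**Lemma 10** (Hoeffding [1963, Theorem 1]). *Let $S$ be a sum of $N$ i.i.d. variables in $[0,1]$, and let $\mu=\mathbb ES$. For $u\ge0$,*

$$\mathbb P\big(I(S,\mu)+I(N-S,N-\mu)>u\big)\le2e^{-u}.$$

**Lemma 11** (Berry–Esseen). *Let $S$ be either a sum of i.i.d. variables in $[0,1]$, or the sum of a function $f$ with $|f|\le1$ over a Poisson process of finite intensity. If $S$ has variance $\sigma^2>0$, then for all $y\in\mathbb R$ and $w\ge1$,*

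$$\mathbb P(|S-y|\le w)\le\Psi(w/\sigma)+1/\sigma\le2w/\sigma.$$

In both cases the Lyapunov ratio is at most $1/\sigma$, and the Berry–Esseen constant is below $1/2$ [Korolev and Shevtsova, 2012].

**Lemma 12** (Dümbgen and Wellner [2020, Theorem 1]). *For $\pi<1$, the probability mass function of $\mathrm{Binomial}(N,\pi)$ is everywhere at most $(1-\pi)^{-1}$ times that of $\mathrm{Poisson}(N\pi)$.*

## B Proofs

Rescale space so that $h=1$, and measure heights in units of $\kappa$. With $k=K/\|K\|_\infty$, the functions $\widehat p_h$ and $p_h$ become

$$g(x)=\sum_ik(x-X_i),\qquad G(x)=\mathbb Eg(x).$$

We write $T,\Delta,M,c_1,c_2$ for $T,\widehat\Delta,\widehat M,\widehat c_h,\widehat c_{2h}$ in these units. Call the open unit ball around $x$ the *window* of $x$. By continuity, $k$ vanishes on the unit sphere. So $g(x)$ depends only on the observations in the window of $x$, and is at most their number.

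*Proof of Lemma 3.* Let $X_i$ have the largest first coordinate, and choose $x$ with $k(x-X_i)=1$. Then $g(x)\ge1$ and $g(x+4\mathbf e)=0$, so $\Delta\ge1$. Also $g(X_i+\mathbf e)=0$, so $c_1\ge k(0)$.

Next, let $J$ be a segment of length $1/4$. Every ball $\mathcal B(X_i,1)$ that meets $J$ has its center within $9/8$ of the midpoint. Among any three such centers, two are within $9\sqrt3/8<2$ of each other. Hence no three of these balls are pairwise disjoint.

These balls and the closed set $\{g=0\}$ cover the connected set $J$. So the endpoints of $J$ are joined by a chain of these sets in which consecutive members intersect. In a shortest chain, nonconsecutive members are disjoint. The chain therefore contains at most four balls, since otherwise its first, third and fifth balls would be pairwise disjoint. On each ball $g$ varies by at most $2c_1$, so its values at the endpoints differ by at most $8c_1$. Sixteen segments give $\Delta\le128c_1$.

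Finally, let $\|x-y\|=2$, with midpoint $z$. If an observation lies within 1 of $z$, it lies within 2 of both $x$ and $y$, so $|g(x)-g(y)|\le2c_2$. Otherwise $g(z)=0$. In that case, if $g(x)>0$, some observation lies within 2 of both $x$ and $z$, so $g(x)\le2c_2$. The same holds for $y$, and again $|g(x)-g(y)|\le2c_2$. Hence $\Delta\le4c_2$. □

**Reduction to four points.** For $j=0,1,2,3$, put

$$V_j=\{x:x_1\in[2j,2j+2]+8\mathbb Z\},\qquad U_j=\{x:x_1\in(2j-1,2j+3)+8\mathbb Z\}.$$

The sets $V_j$ cover $\mathbb R^d$. For $x\in V_j$, the window of $x$ lies in $U_j$, and the window of $x-4\mathbf e$ is disjoint from $U_j$. Let $\mathcal F_j$ be generated by the indices and positions of the observations outside $U_j$. Then

$$T_j=\max_{x\in V_j}|g(x-4\mathbf e)-G(x)|$$

is $\mathcal F_j$-measurable, and $T=\max_jT_j$. The maximum is attained because $g$ and $G$ are continuous and vanish at infinity.

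Fix $j$, choose an $\mathcal F_j$-measurable maximizer $x_*$, and write

$$a=g(x_*-4\mathbf e),\qquad S=g(x_*),\qquad G_*=G(x_*).$$

Then

$$|a-G_*|=T_j,\qquad|S-a|\le\Delta. \tag{6}$$

Let $N$ be the number of observations in $U_j$, and let $m=nP(U_j)$, so that $G_*\le m$. If $m=0$, then $S=G_*=0$ and $T_j\le\Delta$ almost surely. So we assume $m>0$ in the next two proofs. Given $\mathcal F_j$, the observations in $U_j$ are $N$ i.i.d. draws from $P(\cdot\mid U_j)$. Thus $S$ is conditionally a sum of $N$ i.i.d. variables in $[0,1]$, with mean

$$\mu=NG_*/m.$$

*Proof of Theorem 4.* Put $J_1=I(N,m)$ and $J_2=I(S,\mu)+I(N-S,N-\mu)$. Expanding the logarithms gives

$$J_1+J_2=I(S,G_*)+I(N-S,m-G_*)\ge I(S,G_*).$$

By Lemma 10, $\mathbb P(J_1>u)\le2e^{-u}$ and $\mathbb P(J_2>u\mid\mathcal F_j)\le2e^{-u}$. Since $J_1$ is $\mathcal F_j$-measurable, $J_1+J_2$ is stochastically dominated by $\log4$ plus the sum of two independent standard exponential variables. For $v\ge2$, it follows that

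$$\mathbb P(I(S,G_*)>v)\le4(1+v-\log4)e^{-v}\le4ve^{-v}. \tag{7}$$

We claim that $I(S,G_*)\le v$ implies $|S-G_*|\le\sqrt{2vS}+v$. This is immediate if $S=0$. If $S>0$ and $G_*\le S$, it follows from $I(S,G_*)\ge(S-G_*)^2/(2S)$. If $G_*>S>0$, write $G_*=S(1+y+y^2/2)$ with $y>0$. Then $\log(G_*/S)\le y$, so $Sy^2/2\le I(S,G_*)\le v$, and the claim follows.

By (6), we have $T_j\le\Delta+\sqrt{2vM}+v$ outside the event in (7). A union bound over the four values of $j$ finishes the proof. □

*Proof of Theorem 5.* We may assume $t\ge8$. Fix $j$, and let $w=T_j/t$, which is $\mathcal F_j$-measurable. On the event $E=\{T_j>t\Delta\}$, Lemma 3 and (6) give

$$1\le\Delta<w,\qquad|S-a|\le w,\qquad|a-G_*|=tw.$$

The windows of the points $x_*+8l\mathbf e$, for $l=0,1,\dots$, are disjoint and lie in $U_j$. On $E$, the value of $g$ at the $l$th point is at least $S-2lw$. Hence

$$N\ge\sum_{l\ge0}(S-2lw)_+\ge\frac{S^2}{4w}. \tag{8}$$

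(Step 1) Consider the part of $E$ on which $|\mu-G_*|\ge tw/2$. Let $Y=(N-m)^2/m$, so that $\mathbb EY\le1$. Since $(\mu-G_*)^2=YG_*^2/m$, we have

$$Y\ge\frac{t^2w^2m}{4G_*^2}.$$

If $G_*\le4tw$, then $m\ge G_*$ gives $Y\ge tw/16\ge t/16$.

If $G_*>4tw$, then $S\ge G_*-(t+1)w\ge G_*/2$, so (8) gives $G_*^2\le16wN$. When $N\le2m$, this yields $Y\ge t^2w/128\ge t/16$. When $N>2m$, we have $Y>m\ge G_*>4t$.

Thus $Y\ge t/16$ in every case. By Markov's inequality, this part of $E$ has probability at most $16/t$.

(Step 2) On the rest of $E$, we have $w\ge1$ and $|a-\mu|>tw/2$. Both conditions are $\mathcal F_j$-measurable. Condition on $\mathcal F_j$ and suppose that they hold. Then $|S-a|\le w$ implies

$$|S-\mu|>(t/2-1)w\ge3tw/8.$$

This has probability zero if $N\le1$ or if the summands are degenerate. Otherwise write $S=S'+S''$, where the independent sums $S'$ and $S''$ have $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$ terms. Their standard deviations satisfy $1\le\sigma''/\sigma'\le\sqrt2$.

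If $|S-a|\le w$, one of the two sums differs from its mean by at least $3tw/16$. Bound the probability of that deviation by Markov's inequality. Then condition on that sum and apply Lemma 11 to the other. This gives

$$\mathbb P(|S-a|\le w\mid\mathcal F_j)\le\frac{16\sigma'}{3tw}\cdot\frac{2w}{\sigma''}+\frac{16\sigma''}{3tw}\cdot\frac{2w}{\sigma'}\le\frac{24}t.$$

The two steps give $\mathbb P(E)\le40/t$, and summing over $j$ proves the first claim. Taking $t=160/\alpha$ and using (3) and Lemma 3, we get $\|g-G\|_\infty\le128\cdot161\,c_1/\alpha$ with probability at least $1-\alpha$. This implies (4). □

For Theorem 6, we show that a KDE with a fixed kernel is unlikely to be both high and flat. Let $\gamma=\int k^2\big/\operatorname{vol}\mathcal B(0,2)>0$.

**Lemma 13.** *For $u>0$ and $H\ge1$, and for all $P$ and $n$,*

$$\mathbb P(M>u\Delta^2,\ \Delta\ge H)\le8\,q^{\lfloor uH/16\rfloor},$$

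*where*

$$q=\sup_{s>0}\min\Big\{2s,\ \Psi\Big(\frac1{\sqrt{\gamma us}}\Big)+\frac1{H\sqrt{\gamma us}}\Big\}.$$

*Moreover, $q\le2(\gamma u)^{-1/3}$, and for fixed $u$ the probability bound tends to zero as $H\to\infty$.*

*Proof.* (Step 1) Let $L=\lfloor uH/16\rfloor$, which we may assume is positive. For each $j$, the variable $A_j=\max_{x\in V_j}g(x-4\mathbf e)$ is $\mathcal F_j$-measurable, and $M=\max_jA_j$. Fix $j$ and put $w=\sqrt{A_j/u}$. It suffices to prove that

$$\mathbb P(\Delta\le w\mid\mathcal F_j)\le2q^L\quad\text{on }\{w\ge H\}.$$

Condition on $\mathcal F_j$, with $w\ge H$. Let $x^0\in V_j$ attain $A_j$, and put $x^l=x^0+16l\mathbf e\in V_j$ for $0\le l<2L$. If $\Delta\le w$, then

$$g(x^l)\ge A_j-(4l+1)w\ge A_j-8Lw\ge A_j/2.$$

Let $\nu=N\,P(\cdot\mid U_j)$, with $\nu=0$ if $N=0$. Write the $\nu$-mass of the window of $x^l$ as $s_lA_j$. Averaging over $y\in\mathcal B(x^l,2)$ and using Fubini's theorem, we find a point $y^l$ in that ball with

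$$\int k(y^l-z)^2\,\nu(dz)\ge\gamma s_lA_j=\gamma us_lw^2. \tag{9}$$

The event $\Delta\le w$ implies each of the events

$$E_l=\big\{g(x^l)\ge A_j/2,\ \ |g(y^l)-g(y^l-4\mathbf e)|\le w\big\}.$$

(Step 2) Given $\mathcal F_j$, the event $E_l$ depends only on the observations in $R_l=\{z\in U_j:|z_1-x^l_1|<8\}$. These $2L$ sets are disjoint. Keep the $L$ of them with the smallest $\nu$-mass, so that their union has mass at most $N/2$.

Replace the observations in this union by a Poisson process with intensity $\nu$. Given their number, the points have the same law in both models. So by Lemma 12, every probability in the original model is at most twice its value in the Poisson model.

In the Poisson model the kept events $E_l$ are independent. Markov's inequality, applied to $g(x^l)$, gives $\mathbb P(E_l)\le2s_l$. The difference $g(y^l)-g(y^l-4\mathbf e)$ is a constant plus the Poisson sum of

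$$f=k(y^l-\cdot)-k(y^l-4\mathbf e-\cdot).$$

The two terms have disjoint supports. Hence $|f|\le1$, and by (9) the variance is at least $\gamma us_lw^2$. Lemma 11 and $w\ge H$ give the second bound in the definition of $q$. Thus $\mathbb P(E_l)\le q$, which proves the probability bound.

(Step 3) The second entry of the minimum is at most $2/\sqrt{\gamma us}$. So the cube of the minimum is at most $2s\cdot4/(\gamma us)=8/(\gamma u)$. Separating the cases $s\le1/4$ and $s>1/4$ also gives

$$q\le\max\Big\{\frac12,\ \Psi\Big(\frac2{\sqrt{\gamma u}}\Big)+\frac2{H\sqrt{\gamma u}}\Big\}.$$

For fixed $u$ and large $H$, this is bounded away from one. □

*Proof of Theorem 6.* (1) Choose $v\ge2$ with $16ve^{-v}\le\alpha/2$, and put $u=\epsilon^2/(2v)$. By Lemma 13, there is $H$ with $\mathbb P(M>u\Delta^2,\Delta\ge H)\le\alpha/4$. Since $\Delta\ge1$, the same lemma with $H=1$ gives $u'$ with $\mathbb P(M>u'\Delta^2)\le\alpha/4$. These choices depend only on $K$, $\epsilon$ and $\alpha$.

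Outside the two events, $M\le u\Delta^2+u'H^2$. By Theorem 4, with probability at least $1-\alpha$,

$$T\le(1+\epsilon)\Delta+H\sqrt{2vu'}+v.$$

(2) Put $v=(1-\epsilon)t$ and $u=\epsilon^2t/(8\cdot128^2)$, with $t\ge256/\epsilon$ large enough that $v\ge2$. Suppose that the event of Theorem 4 holds and $M\le u\Delta^2$. By Lemma 3, $c_1\ge1$ and $\Delta\le128c_1$. Therefore

$$T\le128c_1+\tfrac12\epsilon tc_1+(1-\epsilon)tc_1\le tc_1.$$

By Lemma 13 with $H=1$, the exceptional probability is at most

$$16te^{-(1-\epsilon)t}+8\big(2(\gamma u)^{-1/3}\big)^{\lfloor u/16\rfloor}.$$

For large $t$, the second term is at most $\exp(-c\,t\log t)$ for some $c=c(K,\epsilon)>0$. Applying this bound with $\epsilon/2$ in place of $\epsilon$ proves the claim. □

*Proof of Proposition 9.* The event in question is unchanged when the kernel is multiplied by a constant, so we do not normalize $k$ here. In this proof $m$ is a large integer, implied constants depend only on $d$, and $*$ is convolution on $\mathbb Z^d$. We write $\delta_0$ for the indicator of the origin.

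(Step 1: the signs) Let $\ell=m^4$, $\Lambda=\{-\ell,\dots,\ell\}^d$ and $Q=|\Lambda|\ge m^4$. We choose $s:\mathbb Z^d\to\{-1,0,1\}$, nonzero exactly on $\Lambda$, so that its reflection $\check s(z)=s(-z)$ satisfies

$$\|s*\check s-Q\delta_0\|_\infty\le Q/m,\qquad\|1_\Lambda*\check s\|_\infty\le Q/m. \tag{10}$$

To see that this is possible, take independent uniform signs. We always have $(s*\check s)(0)=Q$. Every other convolution value in (10) has mean zero and changes by at most 4 when one sign is flipped. By the bounded-differences inequality, it exceeds $Q/m$ in absolute value with probability at most $2e^{-Q/(8m^2)}\le2e^{-\sqrt Q/8}$. Only $O(Q)$ values can be nonzero, so a union bound applies for large $m$.

(Step 2: the kernel and the distribution) On $\mathbb Z^d$, define

$$\psi(z)=\min\Big\{1,\Big(2-\frac{\|z\|_\infty}{m\ell}\Big)_+\Big\},\qquad b=\delta_0+\frac{1_\Lambda+s}{m},\qquad \lambda=(m+\sqrt m)\delta_0+\frac{m^2}{Q}(\psi-\check s).$$

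Both $b$ and $\lambda$ are nonnegative, since $\psi=1$ on $\Lambda$. Increase $\lambda(0)$ by less than one so that $n=\sum_z\lambda(z)$ is an integer. For large $m$, we have $n\ge m^2$.

For $z\in\Lambda$ we have $|\psi(y-z)-\psi(y)|\le1/m$, and (10) gives $|\sum_z s(z)|\le Q/m$. Hence $(1_\Lambda+s)*\psi=Q\psi+O(Q/m)$. Using (10) again, we obtain, uniformly on $\mathbb Z^d$,

$$b*\lambda=(m+\sqrt m)\delta_0+\frac mQ(1_\Lambda+s)*(\psi-\check s)+O(1)=m\psi+\sqrt m\,\delta_0+O(1). \tag{11}$$

Let $\eta=1/((\ell+1)\sqrt d)$ and $\varphi(x)=\prod_{i=1}^d(1-|x_i|)_+$. Define

$$k(x)=\sum_zb(z)\,\varphi(x/\eta-z).$$

This multilinear interpolant is continuous, nonnegative, supported in $\mathcal B(0,1)$ and maximal at the origin. For now, let $P$ put mass $\lambda(z)/n$ at $\eta z$, and let $N(z)$ be the number of observations there. Then $g$ and $G$ are the multilinear interpolants of $b*N$ and $b*\lambda$.

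(Step 3: the noise) Write

$$b*N-b*\lambda=(N(0)-\lambda(0))\,b+\xi.$$

Here $\xi(y)$ is the centered contribution of the observations away from the origin. It is a centered sum of i.i.d. variables in $[0,2]$, and its variance is at most

$$\sum_{z\ne0}b(y-z)^2\lambda(z)\le\frac{2m^2}{Q}\Big(4+\frac{4Q}{m^2}\Big)\le16.$$

It vanishes outside a deterministic set whose size is polynomial in $m$. By Bernstein's inequality and a union bound, $\|\xi\|_\infty=O(\log m)$ with probability tending to one.

Let $\epsilon=1/(t+2)\le1/3$. The binomial variable $N(0)$ has mean $m+\sqrt m+O(1)$ and variance $(1+o(1))m$. By the central limit theorem,

$$\mathbb P\big(|N(0)-m|\le\epsilon\sqrt m\big)\to\mathbb P(|Z+1|\le\epsilon)\ge\frac{2\epsilon\, e^{-8/9}}{\sqrt{2\pi}}>\frac\epsilon4.$$

So for large $m$, both events hold with probability greater than $\epsilon/4$. On their intersection, (11) gives

$$b*N=m\psi+(N(0)-m)\delta_0+O(\log m).$$

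The interpolant of $m\psi$ varies by $O(1)$ over distances at most 4. Therefore

$$\max\{c_1,\Delta\}\le\epsilon\sqrt m+O(\log m),\qquad G(0)-M\ge(1-\epsilon)\sqrt m-O(\log m).$$

(Step 4: a density) Replace each atom of $P$ by the uniform distribution on a small cube around it, and couple the samples in the obvious way. Since $k$ is uniformly continuous, small enough cubes change $g$ and $G$ by at most one in sup norm. Step 3 bounds all increments of $g$ over distances at most 4, so both estimates remain valid. Since $1-\epsilon=t\epsilon+\epsilon$, we get $G(0)-M>t\max\{c_1,\Delta\}$ for large $m$. □

*Proof of Theorem 7.* (1) By (3), Lemma 3 and Theorem 5, the multiplier $1+128\cdot160/\alpha$ is admissible for every $K$, and it is at most $21000/\alpha$. For the lower bound, apply Proposition 9 with $t=1/(4\alpha)-2$ and take $r_i=h=1$. By (2), the bottleneck error is at least $\|p_h\|_\infty-\widehat M$, so it exceeds $t\widehat c_r$ with probability greater than $\alpha$. Hence neither $t$ nor any smaller multiplier is admissible for that kernel.

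(2) By (3) and Theorem 6(2), for each $\epsilon\in(0,1)$ the multiplier $1+\log(1/\alpha)/(1-\epsilon)$ is admissible once $\alpha$ is small enough. The lower bound is Example 1.

(3) This is Example 2. □
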